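\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{paralist}
\usepackage{framed}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}

\newcommand{\GCC}{\mathit{GCC}}

\begin{document}

\title{Interactive Submodular Set Cover: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Guillory and Bilmes that their
  greedy algorithm for interactive submodular set cover costs at most
  $1 + \ln(\alpha |H|)$ times the General Cover Cost, and hence at most that
  factor times the optimum.  The known analysis rests on showing that an
  objective combining all the hypotheses is submodular.  We avoid this step:
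  the pigeonhole principle picks out one hypothesis, and submodularity is
  applied only to its given objective.  The proof is self-contained and
  yields the exact worst case ratio of the algorithm, which is a harmonic
  number.
\end{abstract}

\section{Introduction}

Imagine a technician who must repair a plant without knowing which of its
machines has failed.  Some actions help to locate the fault, some repair
faults that may or may not be present, and some do both.  The job is finished
once every possible fault has been either ruled out or repaired.
\citet{issc} introduced \emph{interactive submodular set cover} to model
tasks of this kind.  Their main theorem says that a greedy algorithm is
within a factor $1 + \ln(\alpha |H|)$ of the best strategy, where $H$ is the
set of hypotheses and $\alpha$ is the coverage required.

The algorithm merges the objectives of all the hypotheses into one function.
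This function is awkward in two ways: each of its terms is truncated at
$\alpha$, and each term jumps when its hypothesis is ruled out.  The original
proof shows that it is submodular nonetheless, deduces that some question
makes good progress, and then bounds the cost in two phases.

We observe that neither the truncation nor the jumps need to be analyzed.  If
the individual gains of some answers add up to less than the work that
remains, then the same is true for a single hypothesis.  None of the answers
can rule this hypothesis out or bring it to $\alpha$, since that answer alone
would account for all of its remaining work.  For this hypothesis we are
therefore looking at the submodular function that we were given.  This
observation and a harmonic sum prove the theorem, for the same algorithm and
the same benchmark, with arbitrary costs and adversarial responses.

\section{Background}

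\subsection{Submodular Set Cover}

Write $S + p$ for $S \cup \{p\}$.  A function $F$ on the subsets of a finite
set is \emph{monotone} if $F(A) \leq F(B)$ whenever $A \subseteq B$.  It is
\emph{submodular} if $F(B + p) - F(B) \leq F(A + p) - F(A)$ whenever
$A \subseteq B$ and $p \notin B$.  We need one standard fact \cite{nwf}: a
monotone submodular $F$ satisfies
\begin{equation}
F(P) \leq F(S) + \sum_{p \in P} \big( F(S + p) - F(S) \big)
\qquad \text{for all } S, P.
\label{submodeq}
\end{equation}
Indeed, add the elements of $P \setminus S$ to $S$ one at a time.  Adding $p$
raises $F$ by at most $F(S + p) - F(S)$, and the final value is
$F(S \cup P) \geq F(P)$.

Submodular set cover asks for a cheapest set on which $F$ reaches a
threshold.  Harmonic bounds for the greedy algorithm were proved by
\citet{chvatal} for weighted set cover and by \citet{wolsey} for integral
$F$.  The summation that ends our proof is the one familiar from set cover.

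\subsection{Exact Active Learning}

Let $H$, $Q$ and $R$ be finite sets of hypotheses, questions and responses.
For each $q \in Q$ and $h \in H$ we know a nonempty set $q(h) \subseteq R$,
the responses that $q$ may receive when $h$ is the target.  The \emph{version
space} of a set of pairs $S \subseteq Q \times R$ is
\[ V(S) \triangleq \{ h \in H : r \in q(h) \text{ for all } (q, r) \in S \}. \]
An exact learner asks questions until one hypothesis is left.  Greedy
learners are classically analyzed with an oracle that gives each question its
least useful response, even if no one hypothesis agrees with all of these
responses \cite{hegedus, hanneke}.  \citet{issc} brought this device to
covering problems, and we use it as they do.

\section{Problem Statement}

\begin{leftbar}
\noindent \textbf{\large{Interactive Submodular Set Cover}} \cite{issc} \\
\textbf{Given:} \
\begin{compactitem}
\item $H$, $Q$, $R$ and the sets $q(h)$ as above, with a hidden target
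$h^* \in H$
\item A cost $c(q) > 0$ for each question
\item For each $h \in H$, a monotone submodular function
$F_h : 2^{Q \times R} \to \{0, 1, 2, \dots\}$
\item An integer threshold $\alpha \geq 1$
\end{compactitem}
\textbf{Repeat:} Choose $q \in Q$, pay $c(q)$, and observe an adversary's
choice of $r \in q(h^*)$ \\
\textbf{Until:} The set $S$ of observed pairs has $F_h(S) \geq \alpha$ for
every $h \in V(S)$ \\
\textbf{Objective:} Pay as little as possible in the worst case
\end{leftbar}

A strategy is \emph{correct} if it stops with $F_{h^*}(S) \geq \alpha$ for
every target and every adversary.  Since any member of $V(S)$ may be the
target, this is the stopping condition in the box.  The convention
$F_h \geq 0$ is implicit in \cite{issc}; Section \ref{negsec} shows that the
theorem requires it.

\subsection{Connection to the Original Proof}

The analysis of \citet{issc} has three stages.
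\begin{compactenum}
\item The combined objective is shown to be submodular.  This takes three
cases, together with the closure of monotone submodular functions under
truncation and sums.
\item Inequality \eqref{submodeq} is applied to the combined objective and
the least useful responses, giving a question that makes good progress.
\item The remaining gap is shown to decay exponentially in the cost, and the
last question is bounded separately.
\end{compactenum}
Our proof has no counterpart of the first stage.  Lemma \ref{survivorlma}
proves the inequality needed in the second stage directly, with no cases and
no closure properties.  This direct argument is the part we believe to be
new.  The classical harmonic sum then replaces the third stage and treats all
questions alike.  The algorithm, the General Cover Cost and Lemma
\ref{lowerlma} are all from \cite{issc}.

\subsection{Connection to Later Analyses}

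\citet{noisy} handle adversarial noise using a lemma that turns the logical
OR of two submodular cover constraints into one such constraint.  This gives
another route through the first stage.  \citet{smooth} extend the model
further, to thresholds that depend on how plausible a hypothesis is.
\citet{sabato} allows costs to depend on responses.  Her analysis starts from
a single submodular objective, quotes \cite{issc} for the first stage, and
ends as in the third.  \citet{adaptsubmod} and \citet{yuantang} also start
from a single objective, which they assume to be adaptive submodular and
worst-case submodular respectively.  To apply such a result here, one must
first verify its assumption for a combined objective.

For decision trees, \citet{nan} bound the cost of each greedy test by the
optimum times the relative drop in an impurity function.  Our inequality
\eqref{stepeq} has the same form.  Their impurity depends only on the version
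space and is assumed to be supermodular.  Recently \citet{szyfelbein} gave
simple logarithmic approximations for decision trees and adaptive set cover,
using a different algorithm and with larger constants.

\section{Example}

Suppose exactly one of three machines has failed, and let $h_i$ say that it
is machine $i$.  For $i \leq 3$, question $q_i$ costs $1$, services machine
$i$, and reports whether it was the faulty one.  Question $q_4$ costs $3/2$,
services machines $1$ and $2$, and reports nothing.  Let $\alpha = 1$, and
let $F_{h_i}$ indicate that machine $i$ has been serviced.

There are three units of work, one for each hypothesis.  The response ``no''
to $q_i$ removes one unit and ``yes'' removes all three, while $q_4$ removes
two.  The least useful oracle thus always says ``no,'' which is true of no
target.  Yet any of its answers whose gains total less than three leave some
hypothesis both possible and unserviced.  For instance, $h_3$ survives the
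answers to $q_1$ and $q_2$, and it survives the answer to $q_4$.  Lemma
\ref{survivorlma} finds such a survivor in every instance.

\section{Greedy Approximation Guarantee}

We measure the work that remains.  Define the \emph{deficit} of a hypothesis
and the total deficit by
\[
d_h(S) \triangleq
\begin{cases}
\max(\alpha - F_h(S), 0) & \text{if } h \in V(S), \\
0 & \text{otherwise,}
\end{cases}
\qquad\qquad
D(S) \triangleq \sum_{h \in H} d_h(S).
\]
As $S$ grows, $F_h(S)$ can only rise and $V(S)$ can only shrink, so each
$d_h$ is non-increasing.  The total $D$ is an integer between $0$ and
$\alpha |H|$, and the stopping condition is $D(S) = 0$.  The combined
objective of \cite{issc} is
\[
\bar{F}_{\alpha}(S) \triangleq \frac{1}{|H|} \Big( \sum_{h \in V(S)}
\min(\alpha, F_h(S)) + \alpha |H \setminus V(S)| \Big)
= \alpha - \frac{D(S)}{|H|},
\]
so Algorithm \ref{greedyalg} is exactly their algorithm, written in terms of
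$D$.  Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Worst Case Greedy \cite{issc}}
\label{greedyalg}
\begin{algorithmic}[1]
\STATE $S \Leftarrow \emptyset$
\WHILE{$D(S) > 0$}
\STATE Give each $q \in Q$ the score
$\min_{h \in V(S)} \min_{r \in q(h)} \big( D(S) - D(S + (q, r)) \big) / c(q)$
\STATE Ask a question $\hat{q}$ of highest score, and let $\hat{r}$ be the
response
\STATE $S \Leftarrow S + (\hat{q}, \hat{r})$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

An \emph{oracle} is any map $T : Q \to R$.  For $A \subseteq Q$ let
$T(A) \triangleq \{ (q, T(q)) : q \in A \}$ and
$c(A) \triangleq \sum_{q \in A} c(q)$.  The \emph{General Cover Cost} is
\[ \GCC \triangleq \max_{T} \ \min \{ c(A) : A \subseteq Q, \ D(T(A)) = 0 \}. \]
We assume that $\GCC$ is finite, as otherwise there is nothing to prove.  The
first lemma shows that it bounds the optimum from below.  We need this only
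for Corollary \ref{maincor}.

\begin{lma}[\cite{issc}]
Every correct strategy has worst case cost at least $\GCC$.
\label{lowerlma}
\end{lma}

\begin{proof}
Let the strategy have worst case cost $C^* < \infty$.  Run it against any
oracle $T$ until it stops or the version space becomes empty.  Each question
is asked after a history that some target could have produced, so the total
cost never exceeds $C^*$.  The run therefore ends, and its set of questions
$A$ has $c(A) \leq C^*$.  Finally $D(T(A)) = 0$, by correctness or because
the version space is empty.
\end{proof}

The next lemma says that answers with small total gain leave a survivor.

\begin{lma}
Let $S, P \subseteq Q \times R$.  If
$\sum_{p \in P} \big( D(S) - D(S + p) \big) < D(S)$, then $D(P) > 0$.
\label{survivorlma}
\end{lma}

\begin{proof}
Both sides are sums over $H$, so some $h$ satisfies
\[ \sum_{p \in P} \big( d_h(S) - d_h(S + p) \big) < d_h(S). \]
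The terms on the left are non-negative, so $d_h(S)$ and every $d_h(S + p)$
are positive.  Hence $h$ is consistent with every $p \in P$, and the
inequality reads
$\sum_{p \in P} \big( F_h(S + p) - F_h(S) \big) < \alpha - F_h(S)$.  Now
\eqref{submodeq} gives $F_h(P) < \alpha$, so $d_h(P) > 0$.
\end{proof}

This is all we need for the main theorem.

\begin{thm}
For every target and every adversary, Algorithm \ref{greedyalg} stops after
paying at most
\[ \GCC \sum_{k=1}^{\alpha |H|} \frac{1}{k}
\ \leq \ \GCC \, \big( 1 + \ln(\alpha |H|) \big). \]
\label{mainthm}
\end{thm}

\begin{proof}
Suppose an iteration starts from $S$, asks $\hat{q}$, and takes $D$ from
$n > 0$ to $m$.  Put $\rho = (n - m) / c(\hat{q}) \geq 0$.  Since
$h^* \in V(S)$, the score of $\hat{q}$ is at most $\rho$, and by the greedy
rule so is every score.  Thus every question $q$ has a response $T(q)$ with
\[ D(S) - D \big( S + (q, T(q)) \big) \leq \rho \, c(q). \]
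For this oracle $T$, choose $A$ with $D(T(A)) = 0$ and $c(A) \leq \GCC$.
Lemma \ref{survivorlma} with $P = T(A)$ forces
$n \leq \rho \, c(A) \leq \rho \, \GCC$.  So $m < n$, and
\begin{equation}
c(\hat{q}) \ \leq \ \GCC \, \frac{n - m}{n}
\ \leq \ \GCC \sum_{k = m+1}^{n} \frac{1}{k}.
\label{stepeq}
\end{equation}
The integer $D$ therefore falls strictly from at most $\alpha |H|$ to $0$.
Summing \eqref{stepeq} over the iterations gives the bound.
\end{proof}

Together with Lemma \ref{lowerlma}, this gives the approximation ratio.

\begin{cor}
Algorithm \ref{greedyalg} is correct, and it never pays more than
$1 + \ln(\alpha |H|)$ times the optimal worst case cost.
\label{maincor}
\end{cor}

Because the proof never passes through the submodularity of
$\bar{F}_{\alpha}$, it also applies where that property fails.  Suppose the
$F_h$ are monotone and have submodularity ratio at least $\gamma \in (0, 1]$
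in the sense of \citet{daskempe}, meaning that
$\sum_{p \in P} (F_h(S + p) - F_h(S)) \geq \gamma (F_h(S \cup P) - F_h(S))$
for all $S$ and $P$.  The proof of Lemma \ref{survivorlma} goes through with
$\gamma D(S)$, $\gamma d_h(S)$ and $\gamma (\alpha - F_h(S))$ as the
right-hand sides.  We then get $\gamma n \leq \rho \, \GCC$ in each
iteration, so Theorem \ref{mainthm} holds with its bound divided by $\gamma$.

\section{Negative Results}
\label{negsec}

Nothing is lost in the short proof.  The classical bad example for greedy set
cover \cite{chvatal} shows that the harmonic factor is exact for all values
of the parameters.

\begin{prp}
For all positive integers $\alpha$ and $|H|$ and every $\epsilon > 0$, there
is an instance with optimal cost at most $1 + \epsilon$ on which Algorithm
\ref{greedyalg} pays $\sum_{k=1}^{\alpha |H|} 1/k$.
\label{tightprp}
\end{prp}

\begin{proof}
Let $N = \alpha |H|$, and split $\{1, \dots, N\}$ into blocks of size
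$\alpha$, one for each hypothesis.  There is only one response.  For
$1 \leq k \leq N$, question $q_k$ covers the element $k$ at cost $1/k$.
Question $q_0$ covers all elements at cost $1 + \epsilon$.  Let $F_h$ count
the covered elements in the block of $h$, so that $D$ counts the uncovered
elements.  When these are $1, \dots, n$, question $q_n$ has score $n$ and
every other question has a lower score.  The algorithm therefore asks
$q_N, \dots, q_1$, although $q_0$ alone suffices.
\end{proof}

The same instance explains the convention $F_h \geq 0$.  Take $|H| = 1$ and
$\alpha = N \geq 2$, and subtract $N - 1$ from both $F_h$ and $\alpha$.  The
run and the optimum do not change, but $1 + \ln(\alpha |H|)$ becomes $1$, so
the bound would fail for small $\epsilon$.

\section{Future Work}

The noisy and smooth versions of the problem \cite{noisy, smooth} use more
elaborate combined objectives.  Choosing a hypothesis before applying
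submodularity may shorten their analyses as well.  It may also permit simpler
objectives there, since the combination would no longer have to be
submodular.

\begin{small}
\begin{thebibliography}{14}

\bibitem[Chv\'atal(1979)]{chvatal}
V.~Chv\'atal.
\newblock A greedy heuristic for the set-covering problem.
\newblock \emph{Mathematics of Operations Research}, 4(3), 1979.

\bibitem[Das and Kempe(2018)]{daskempe}
A.~Das and D.~Kempe.
\newblock Approximate submodularity and its applications: Subset selection,
  sparse approximation and dictionary selection.
\newblock \emph{JMLR}, 19, 2018.

\bibitem[Golovin and Krause(2011)]{adaptsubmod}
D.~Golovin and A.~Krause.
\newblock Adaptive submodularity: Theory and applications in active learning
  and stochastic optimization.
\newblock \emph{JAIR}, 42, 2011.  Revised version: arXiv:1003.3967.

\bibitem[Guillory and Bilmes(2010)]{issc}
A.~Guillory and J.~Bilmes.
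\newblock Interactive submodular set cover.
\newblock In \emph{ICML}, 2010.  arXiv:1002.3345.

\bibitem[Guillory and Bilmes(2011)]{noisy}
A.~Guillory and J.~Bilmes.
\newblock Simultaneous learning and covering with adversarial noise.
\newblock In \emph{ICML}, 2011.

\bibitem[Hanneke(2006)]{hanneke}
S.~Hanneke.
\newblock The cost complexity of interactive learning.
\newblock Unpublished manuscript, 2006.

\bibitem[He and Yue(2015)]{smooth}
B.~He and Y.~Yue.
\newblock Smooth interactive submodular set cover.
\newblock In \emph{NIPS}, 2015.

\bibitem[Heged\H{u}s(1995)]{hegedus}
T.~Heged\H{u}s.
\newblock Generalized teaching dimensions and the query complexity of
  learning.
\newblock In \emph{COLT}, 1995.

\bibitem[Nan et~al.(2015)Nan, Wang, and Saligrama]{nan}
F.~Nan, J.~Wang, and V.~Saligrama.
\newblock Max-cost discrete function evaluation problem under a budget.
\newblock arXiv:1501.02702, 2015.

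\bibitem[Nemhauser et~al.(1978)Nemhauser, Wolsey, and Fisher]{nwf}
G.~Nemhauser, L.~Wolsey, and M.~Fisher.
\newblock An analysis of approximations for maximizing submodular set
  functions---I.
\newblock \emph{Mathematical Programming}, 14, 1978.

\bibitem[Sabato(2016)]{sabato}
S.~Sabato.
\newblock Submodular learning and covering with response-dependent costs.
\newblock arXiv:1602.07120, 2016.

\bibitem[Szyfelbein(2026)]{szyfelbein}
M.~Szyfelbein.
\newblock Simpler logarithmic approximation algorithms for the optimal
  decision tree and adaptive set cover.
\newblock arXiv:2604.12036, 2026.

\bibitem[Wolsey(1982)]{wolsey}
L.~Wolsey.
\newblock An analysis of the greedy algorithm for the submodular set covering
  problem.
\newblock \emph{Combinatorica}, 2(4), 1982.

\bibitem[Yuan and Tang(2022)]{yuantang}
J.~Yuan and S.~Tang.
\newblock Worst-case adaptive submodular cover.
\newblock arXiv:2210.13694, 2022.

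\end{thebibliography}
\end{small}

\end{document}
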